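\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{\bf Computing the Optimal Confidence Bound\\ for Sums of Heterogeneous Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sum of independent centered variables, each with its own upper bound and its own variance bound. Jacquet and Zorgati showed how to compute the best confidence bound given by the Cram\'er--Chernoff method. That bound can exceed the smallest valid one by an arbitrary factor, and Bentkus' refinement can still lose a factor arbitrarily close to two. We prove that the smallest valid confidence bound can itself be computed within a factor $1+\delta$, in time $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial of the input length, however small the error probability is. The algorithm also returns distributions which certify that the bound is tight. We show that a running time polynomial in $1/\delta$ is impossible unless $\mathrm P=\mathrm{NP}$. For distributionally robust chance constraints, we deduce an almost exact feasibility test, and we prove that a convex approximation overestimates the safety margin by at most an absolute factor.
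\end{abstract}

\section{Introduction}

A concentration inequality turns partial knowledge of independent variables $X_1,\dots,X_N$ into a guarantee on their sum $S$. In the setting of Bennett~\cite{Bennett}, this knowledge is
\begin{equation}\label{eq:adm}
\E[X_k]=0,\qquad \Prob[X_k\le b_k]=1,\qquad \E[X_k^2]\le v_k,\qquad 1\le k\le N,
\end{equation}
where $b_k,v_k>0$ are given. We call a family of independent variables satisfying~\eqref{eq:adm} \emph{admissible}. The best possible tail bound, and the best possible confidence bound for an error probability $\tau$, are
\begin{equation}\label{eq:W}
W(d):=\sup_{X\text{ admissible}}\Prob[S\ge d],\qquad d^*_\tau:=\inf\{d: W(d)\le\tau\}.
\end{equation}
In Chance-Constrained Programming, $d^*_\tau$ is the safety margin that a distributionally robust constraint requires.

Earlier approaches to~\eqref{eq:W} fall into three groups. The first one bounds the moment-generating function~\cite{Bennett,Hoeffding,NS}. Jacquet and Zorgati~\cite{JZ} study the tightest bound of this kind under~\eqref{eq:adm}, and compute the resulting confidence bound by a double bisection. Loper and Regier~\cite{LR} optimize the Chernoff bound when only the ranges and the total mean are known. The second group goes beyond exponential moments. Talagrand~\cite{Talagrand} and Fan, Grama and Liu~\cite{FGL} restore a missing factor under additional assumptions, while Bentkus~\cite{Bentkus} and Pinelis~\cite{Pinelis} use powers of the positive part. The third group treats~\eqref{eq:W} as an optimization problem. Hoeffding~\cite{Hoeffding55} and Owhadi et al.~\cite{OUQ} reduce problems of this type to laws with few atoms, which leaves a nonconvex program whose dimension grows with $N$. Moucer, Taylor and Bach~\cite{MTB} derive upper bounds from convex and sum-of-squares relaxations. A related problem, for nonnegative variables with given means, was recently solved in closed form by Ling~\cite{Ling}. To our knowledge, no polynomial-time method was known to approach $d^*_\tau$ within an arbitrary fixed ratio.

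In this paper, we give such a method (Theorem~\ref{thm:main}). Under the same assumptions~\eqref{eq:adm} as in~\cite[Theorems 2.6 and 3.2]{JZ}, it replaces the best \emph{Chernoff} confidence bound by the best confidence bound \emph{of any kind}, up to a factor $1+\delta$. The gain can be unbounded over~\cite{JZ}, and can approach a factor two over~\cite{Bentkus} (Proposition~\ref{prop:gap}). The price is a running time exponential in a power of $1/\delta$, whereas the iteration count of~\cite{JZ} is polylogarithmic in the precision. We prove that this form of dependence is necessary under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}).

The algorithm separates heavy and light variables and enumerates short ``signatures'' of their laws. We borrow this plan from Li and Yuan~\cite{LY} and from Daskalakis and Papadimitriou~\cite{DP}. Their errors on probabilities are additive, which is not enough here because $\tau$ may be exponentially small. Li and Shi~\cite{LS} obtain relative errors, but for known laws. Our main step is to bound the errors of a Lindeberg-type interpolation by a small multiple of $W$ itself. This rests on an inequality between the values of $W$ at two thresholds (Lemma~\ref{lem:jump}).

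Section~\ref{sec:theory} states the main result and studies $W$. Section~\ref{sec:computing} presents the algorithm and its guarantees, and Section~\ref{sec:ccp} deals with chance constraints. The comparison with earlier bounds and the hardness result are proved in the appendix.

\paragraph{Notations.} We write $x_+=\max\{x,0\}$ and $\|Y\|_2=\E[Y^2]^{1/2}$. The sum of a family $\hat X$ is $\hat S$. We denote by $\xi_1,\dots,\xi_N$ independent centered variables with $\xi_k\in\{-v_k/b_k,\,b_k\}$, and by $T$ their sum. They form an admissible family, and $\Prob[\xi_k=b_k]=v_k/(b_k^2+v_k)$. The inputs of the algorithms are rational numbers, of total binary length $\ell$. The notation $x\lesssim y$ means $x\le cy$ for an absolute constant $c$.

\section{On the tightest confidence bound}\label{sec:theory}

We start with the two bounds that serve as references.

\begin{prop}[Refined Bennett bound, {\cite[Theorems 2.3 and 2.6]{JZ}}]
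For all $d\ge0$, we have $W(d)\le\inf_{t>0}e^{-td}\,\E[e^{tT}]$. Hence
\[
d^*_\tau\le d^{\rm C}_\tau:=\inf_{t>0}\ t^{-1}\ln\left(\E[e^{tT}]/\tau\right).
\]
\end{prop}

\begin{prop}[Bentkus, {\cite[Theorem 2.2]{Bentkus}}]\label{prop:bentkus}
For all $u<d$, we have $W(d)\le \E[(T-u)_+^2]/(d-u)^2$. Hence
\[
d^*_\tau\le d^{\rm B}_\tau:=\inf_{u\in\R}\left\{u+\tau^{-1/2}\|(T-u)_+\|_2\right\}.
\]
\end{prop}

The quantity $d^{\rm C}_\tau$ is written $\alpha_\tau N$ in~\cite{JZ}. By the monotonicity results of Pinelis~\cite{Pinelis}, $d^{\rm B}_\tau\le d^{\rm C}_\tau$, and powers larger than two do not improve on $d^{\rm B}_\tau$. Two variables suffice to show that neither bound is optimal; see Appendix~\ref{app:gap} for the proof.

\begin{prop}\label{prop:gap}
Let $N=2$, $(b_1,v_1)=(1,\sqrt\tau)$ and $(b_2,v_2)=(1/\tau,\tau)$. As $\tau\to0$,
\[
d^*_\tau\to1,\qquad \liminf d^{\rm B}_\tau\ge2,\qquad d^{\rm C}_\tau\to\infty .
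\]
\end{prop}

Our main result closes this gap on all instances.

\begin{theorem}[Optimal confidence bound]\label{thm:main}
Given $(b_k,v_k)_{k\le N}$, $\delta\in(0,1/2]$ and $\tau\in(0,1-\delta]$, a deterministic algorithm computes, in $2^{(1/\delta)^{O(1)}}\ell^{O(1)}$ bit operations, a number $\hat d$ and an admissible family $\hat X$ with finite supports such that
\begin{enumerate}[label=(\roman*)]
\item $\Prob[S\ge\hat d\,]\le\tau$ for every admissible family $X$,
\item $\Prob[\hat S\ge \hat d/(1+\delta)]>\tau$.
\end{enumerate}
In particular, $d^*_\tau\le\hat d\le(1+\delta)\,d^*_\tau$. The constants in the exponents are absolute.
\end{theorem}

The proof is completed in Section~\ref{sec:computing}. We first collect some properties of $W$. This function is nonincreasing and equals $1$ on $(-\infty,0]$. It is unchanged when $(d,b,v)$ is replaced by $(\lambda d,\lambda b,\lambda^2v)$ with $\lambda>0$. For $A>0$, we set
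\[
D(A):=\sum_{k=1}^N\min\{b_k,\,v_k/A\}.
\]

\begin{lemma}\label{lem:basic}~
\begin{enumerate}[label=(\roman*)]
\item If $Y\le b_k$, $\E[Y]\le0$ and $\E[Y^2]\le v_k$, then $\max\{Y,c\}$ satisfies~\eqref{eq:adm} for some $c\in[-\infty,0]$.
\item If $X_k$ satisfies~\eqref{eq:adm} and $L>0$, then $\E[X_k\mid X_k\le L]\ge -v_k/L$.
\item If $0<x\le D(A)$, an explicit admissible family of two-point variables has $\Prob[S\ge x]\ge e^{-x/A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The mean of $\max\{Y,c\}$ is continuous in $c$, nonpositive at $-\infty$ and nonnegative at $0$. Moreover $|\max\{Y,c\}|\le|Y|$.

(ii) We may assume $\Prob[X_k>L]>0$. The conditional expectation of $X_k$ given $\one_{X_k>L}$ is centered, with two values $-m_-<0$ and $m_+>L$. Its variance $m_-m_+$ is at most $v_k$.

(iii) Let $c_k=x\min\{b_k,v_k/A\}/D(A)$, and let $X_k$ be centered with values in $\{-A,c_k\}$. Its variance is $Ac_k\le v_k$, and $\Prob[S=x]=\prod_k(1+c_k/A)^{-1}\ge e^{-x/A}$.
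\end{proof}

The next estimate follows from the classical first-passage argument behind Ottaviani's inequality.

\begin{lemma}[Overshoot]\label{lem:over}
If $\max_kb_k\le L$ and $\sum_kv_k\le s^2$ with $s>0$, then for all $u\ge0$,
\[
\E[(T-u)_+^2]\le\left(3s^2+2(s+L)^2\right)\Prob[T\ge u].
\]
\end{lemma}
\begin{proof}
Let $n$ be the first index at which $T_n=\xi_1+\dots+\xi_n\ge u+s$, with $n=\infty$ if there is none. On $\{n=k\}$ we have $s\le T_k-u\le s+L$. The remainder $T-T_k$ is independent of $\xi_1,\dots,\xi_k$, is centered, and has variance at most $s^2$. Cantelli's inequality gives $\Prob[T-T_k\ge-s]\ge1/2$, so $\Prob[n<\infty]\le2\,\Prob[T\ge u]$. We also get
\[
\E[(T-u)^2\one_{n<\infty}]\le\left((s+L)^2+s^2\right)\Prob[n<\infty].
\]
On $\{n=\infty\}$, we use $(T-u)_+^2\le s^2\one_{T\ge u}$.
\end{proof}

We will also need to convert a relative error on the probability into a relative error on the threshold.

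\begin{lemma}[Decay of $W$]\label{lem:decay}
For $d>0$ and $\delta\in(0,1/2]$,
\[
W((1-\delta)d)\ge\left(1+\delta^3/20\right)\min\{W(d),\,1-\delta\}.
\]
\end{lemma}
\begin{proof}
We scale so that $d=1$, and set $A=2/\delta$. If $D(A)\ge1-\delta$, Lemma~\ref{lem:basic}(iii) gives $W(1-\delta)\ge1-\delta/2\ge(1+\delta/2)(1-\delta)$. Otherwise, the set $I=\{k:v_k/A\le b_k\}$ satisfies
\[
\sum_{k\in I}v_k\le A,\qquad\sum_{k\notin I}b_k\le1-\delta .
\]
Take an admissible family for which $\mathcal E=\{S\ge1\}$ has positive probability. Put $Y_k=\min\{X_k,A\}$, $\Phi=\sum_{k\in I}Y_k$ and $H=\{k\in I:X_k>A\}$.

We claim that $\E[\Phi\mid\mathcal E]\ge\delta$. On $\mathcal E\cap\{H=\emptyset\}$, we have $\Phi\ge\delta$. Given any nonempty value of $H$, the variables remain independent, and $\E[\Phi\mid H]\ge A-1\ge\delta$ by Lemma~\ref{lem:basic}(ii). By Harris' inequality~\cite{Harris}, two coordinatewise nondecreasing functions of independent variables are nonnegatively correlated. Thus $\E[\Phi\one_{\mathcal E}\mid H]\ge\delta\,\Prob[\mathcal E\mid H]$, and the claim follows.

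Let $\theta=\delta^2/16$, so that $\theta A=\delta/8$. For $k\in I$, we tilt the law of $X_k$ by the density $e^{\theta Y_k}/Z_k$, where $Z_k=\E[e^{\theta Y_k}]$. Call $\tilde\Prob$ the new product law. We have $-1\le\E[Y_k]\le0$, and $e^y\le1+y+y^2$ for $y\le1$. Hence $e^{-\theta}\le Z_k\le e^{\theta^2v_k}$. By Jensen's inequality and the claim,
\[
\tilde\Prob[\mathcal E]\ge e^{\theta\delta-\theta^2A}\,\Prob[\mathcal E]=e^{7\delta^3/128}\,\Prob[\mathcal E]\ge(1+\delta^3/20)\,\Prob[\mathcal E].
\]
Each density is at most $e^{\theta(A+1)}\le e^{\delta/4}$, so the new second moments are at most $e^{\delta/4}v_k$. The new means are $m_k=0$ for $k\notin I$, and
\[
m_k=\E[X_k(e^{\theta Y_k}-1)]/Z_k\in[0,\ \theta e^{\delta/4}v_k]\qquad\text{for }k\in I.
\]
Their sum is at most $2\theta A=\delta/4$. Under $\tilde\Prob$, the variables $e^{-\delta/8}(X_k-m_k)$ are therefore admissible. On $\mathcal E$, their sum is at least $e^{-\delta/8}(1-\delta/4)\ge1-\delta$.
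\end{proof}

\section{Computing the optimal confidence bound}\label{sec:computing}

We first approximate $W$ at one threshold, scaled to be $1$, and then run a bisection on the threshold. In this section, $1/\eps$ is an integer and $\eps\le\eps_0$, where $\eps_0\le1/20$ is an absolute constant fixed below. We set
\[
L=\eps^{-2},\qquad K=\eps^{-27},\qquad \rho=\eps^{46},\qquad h=\rho/N,\qquad R=1/(\eps h).
\]

\paragraph{Reduction of the data.} If $D(1/\eps)\ge1$, Lemma~\ref{lem:basic}(iii) gives a family with $\Prob[S\ge1]\ge1-\eps$, which is already almost optimal. In the other case, the data can be truncated.

\begin{lemma}\label{lem:reduce}
Suppose that $D(1/\eps)<1$. Let $W'$ be the function~\eqref{eq:W} for the data $b_k'=\min\{b_k,L\}$ and $v_k'=\min\{v_k,b_k/\eps\}$. Then $\sum_kv'_k\le1/\eps$ and $W'(1)\ge(1-\eps)^2W(1)$.
\end{lemma}
\begin{proof}
The first statement holds because $\sum_kv_k'=D(1/\eps)/\eps$. Let $J=\{k:v_k>b_k/\eps\}$, so that $\sum_{k\in J}b_k<1$. Given an admissible family, replace each $X_k$ with $k\in J$ by an independent centered variable with values in $\{-1/\eps,b_k\}$. With probability at least $1-\eps$, all the new variables equal their upper bounds. Hence $\Prob[S\ge1]$ is multiplied by at least $1-\eps$, and now $\E[X_k^2]\le v_k'$ for all $k$.

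Next, let $\Phi=\sum_k\min\{X_k,L\}$ and $H=\{k:X_k>L\}$. If $H=\emptyset$, then $\Phi=S$. Given any nonempty value of $H$, the mean of $\Phi$ is at least $L-1$ by Lemma~\ref{lem:basic}(ii). Its variance is at most $2/\eps$, since $\Prob[X_k\le L]\ge1/2$ for all $k$. Chebyshev's inequality gives $\Prob[\Phi<1\mid H]\le2/(\eps(L-2)^2)\le\eps$. Thus $\Prob[\Phi\ge1]\ge(1-\eps)\Prob[S\ge1]$. It remains to apply Lemma~\ref{lem:basic}(i) to the variables $\min\{X_k,L\}$.
\end{proof}

A family admissible for the reduced data is admissible for the original ones. Up to Proposition~\ref{prop:stable} included, we work with the reduced data and drop the primes:
\begin{equation}\label{eq:reduced}
\max_kb_k\le L,\qquad\sum_kv_k\le1/\eps .
\end{equation}

\paragraph{Discretization.} Let $\cB$ be the set of tuples $\mu=(\mu_1,\dots,\mu_N)$, where $\mu_k$ is a probability law on $h\mathbb Z\cap[-R,b_k]$ with
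\[
\Big|\int x\,d\mu_k\Big|\le2h,\qquad\int x^2\,d\mu_k\le v_k .
\]
This set is a polytope of dimension $(N/\eps)^{O(1)}$. We write $\Prob_\mu$ and $\E_\mu$ when the $X_k$ are independent with laws $\mu_k$.

\begin{lemma}\label{lem:grid}~
\begin{enumerate}[label=(\roman*)]
\item Every admissible family has a \emph{rounding} $\mu\in\cB$ such that $\Prob_\mu[S\ge u-\eps]\ge\Prob[S\ge u]$ for all $u$.
\item From $\mu\in\cB$ one obtains, coordinate by coordinate, an admissible family $\hat X$ such that $\Prob[\hat S\ge u-\eps]\ge\Prob_\mu[S\ge u]$ for all $u$. For rational $\mu$, this takes polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $X_k'$ be $\max\{X_k,-R\}$ rounded towards zero to a multiple of $h$. Then $X_k'\le b_k$, $|X_k'|\le|X_k|$ and $X_k-h\le X_k'\le X_k+h+(-X_k-R)_+$. We conclude from $\E[(-X_k-R)_+]\le v_k/R\le h$ and $Nh\le\eps$.

(ii) If the mean of $X_k$ is nonnegative, subtract it. Otherwise, use Lemma~\ref{lem:basic}(i), where $c$ solves a piecewise linear equation. In both cases $\hat X_k\ge X_k-2h$, and $2Nh\le\eps$.
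\end{proof}

\paragraph{Signatures.} For $\beta\in\{\eps,2\eps,\dots,L\}$, the \emph{class} $\beta$ consists of the indices with $\beta-\eps<b_k\le\beta$. There are $\eps^{-3}$ classes. In each class, the $K$ indices with the largest $v_k$ are \emph{heavy} (all of them if there are fewer than $K$), and the others are \emph{light}. A \emph{group} is either a single heavy index, or the set of all light indices of one class if this set is nonempty. The \emph{cells} are the $2\rho^{-2}$ intervals $(j\rho,(j+1)\rho]$ that partition $(-1/\rho,1/\rho]$.

The \emph{signature} of $\mu\in\cB$ is the vector, indexed by groups $G$ and cells $Q$, with entries
\[
\Sigma_{G,Q}(\mu)=\frac1{V_G}\sum_{k\in G}\int_Qx^2\,d\mu_k\ \in[0,1],\qquad\text{where }V_G=\sum_{k\in G}v_k .
\]
It is linear in $\mu$, and its dimension is $O(\eps^{-122})$ whatever $N$ is.

To show that the signature nearly determines the tail of $S$, we have to control $W$ at thresholds as low as $1-3\eps-2\beta$, where it may be far larger than $W(1)$. The following lemma shows that the variance of the class compensates for this growth. The idea is to set aside a small fraction of the variables and to use them for one extra jump.

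\begin{lemma}[Cost of one jump]\label{lem:jump}
Let $G$ be the light group of class $\beta$, let $s=\max_{k\in G}v_k$ and $U=V_G+Ks$. For all $u\le1$,
\[
U\,W(u-\beta)\le4\eps^{-6}\,W(u-3\eps).
\]
In particular, with $w:=W(1-9\eps)$,
\begin{equation}\label{eq:jump}
U\,W(1-3\eps-\beta)\le4\eps^{-6}w,\qquad U^2\,W(1-3\eps-2\beta)\le16\eps^{-12}w .
\end{equation}
\end{lemma}
\begin{proof}
Give index $k$ the load $\tilde v_k=\min\{v_k,s\}$ if it belongs to class $\beta$, and $\tilde v_k=0$ otherwise. The loads add up to $U\le1/\eps$, and each is at most $s\le U/K$. Distribute all the indices among $1/\eps$ blocks, always adding the next index to a block of least total load. The final loads of the blocks differ by at most $s$, so each is at least $\eps U-s\ge\eps U/2$.

Let $x=(u-\beta)_+\in[0,1]$, so that $W(x)=W(u-\beta)$. Take an admissible family and write $S_B=\sum_{k\in B}X_k$. The average of $S-S_B$ over the blocks $B$ is $(1-\eps)S$. So, if $S\ge x$, some block has $S-S_B\ge x-\eps$. By the union bound, there is a fixed block $B$ with
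\begin{equation}\label{eq:block}
\Prob[S-S_B\ge x-\eps]\ge\eps\,\Prob[S\ge x].
\end{equation}
For $k\in B$, replace $X_k$ by $(\beta-\eps)(\zeta_k-q_k)$, where the $\zeta_k$ are new independent Bernoulli variables with parameters $q_k=\eps^4\tilde v_k$. The new variable is centered, is at most $b_k$, and has variance at most $L^2q_k\le v_k$. Moreover, $q=\sum_{k\in B}q_k$ lies in $[\eps^5U/2,\ \eps^3]$, so that $(\beta-\eps)q\le\eps$. With probability at least $1-e^{-q}\ge q/2$, some $\zeta_k$ equals $1$, and then the new sum over $B$ is at least $\beta-2\eps$. This event is independent of the one in~\eqref{eq:block}. Since $x+\beta\ge u$, we obtain
\[
W(u-3\eps)\ge\eps\,\Prob[S\ge x]\cdot\eps^5U/4 .
\]
Taking the supremum over admissible families proves the first statement. For~\eqref{eq:jump}, apply it with $u=1-3\eps$, and then successively with $u=1-3\eps-\beta$ and $u=1-6\eps$.
\end{proof}

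By rescaling a fixed smooth step function, we get $f:\R\to[0,1]$ such that
\[
\one_{x\ge1-\eps}\le f(x)\le\one_{x\ge1-2\eps},\qquad|f^{(j)}(x)|\lesssim\eps^{-4}\,\one_{x\ge1-2\eps}\quad(1\le j\le4).
\]

\begin{prop}[Stability in relative error]\label{prop:stable}
If the signatures of $\mu,\nu\in\cB$ differ by at most $\rho^3$ in each entry, then
\[
\left|\E_\mu[f(S)]-\E_\nu[f(S)]\right|\lesssim\eps^8\,W(1-9\eps).
\]
\end{prop}
\begin{proof}
Write $w=W(1-9\eps)$, $\Delta_k=\nu_k-\mu_k$ and $\cD g(x)=g(x)-g(0)-xg'(0)$.

\smallskip\noindent\emph{Step 1: use of the signature.} Let $G$ be a group and $y\ge\max_{k\in G}b_k$. We claim that if $|g'|,|g''|,|g'''|\le m$ on $(-\infty,y]$, then
\begin{equation}\label{eq:sig}
\Big|\sum_{k\in G}\int\cD g\,d\Delta_k\Big|\le6\rho\,m\,V_G .
\end{equation}
Indeed, $\cD g(x)=x^2r(x)$ with $r(x)=\int_0^1(1-t)g''(tx)\,dt$. On $(-\infty,y]$, we have $|r|\le m/2$, $|r'|\le m/6$ and $|r(x)|\le2m/|x|$. The measures $\sum_{k\in G}x^2d\mu_k$ and $\sum_{k\in G}x^2d\nu_k$ have mass at most $V_G$. The region $x\le-1/\rho$ thus contributes at most $4\rho mV_G$. On each cell, replace $r$ by its value at one point of the cell lying in $(-\infty,y]$. This costs at most $\rho mV_G/3$ in total. What remains is at most $2\rho^{-2}\cdot\rho^3V_G\cdot m/2$, which proves~\eqref{eq:sig}.

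\smallskip\noindent\emph{Step 2: interpolation.} Fix $t\in[0,1]$ and let $\mu^t=((1-t)\mu_k+t\nu_k)_k\in\cB$. Define
\[
g(x)=\E_{\mu^t}[f(S+x)],\qquad g_k(x)=\E_{\mu^t}[f(S-X_k+x)].
\]
Replacing one law by the Dirac mass at $0$ keeps a tuple in $\cB$. Hence, by Lemma~\ref{lem:grid}(ii),
\begin{equation}\label{eq:der}
|g^{(j)}(x)|,\ |g_k^{(j)}(x)|\lesssim\eps^{-4}\,W(1-3\eps-y)\qquad\text{for }x\le y,\ 1\le j\le4 .
\end{equation}
The expectation of $f(S)$ is linear in each law, so
\begin{equation}\label{eq:interp}
\frac{d}{dt}\E_{\mu^t}[f(S)]=\sum_kg_k'(0)\int x\,d\Delta_k+\sum_k\int\cD g_k\,d\Delta_k .
\end{equation}
By~\eqref{eq:der}, the first sum is $\lesssim Nh\,\eps^{-4}w=\rho\,\eps^{-4}w$ in absolute value. We bound the second one group by group.

\smallskip\noindent\emph{Step 3: heavy indices.} Let $k$ be heavy and $\pi_k=\Prob_{\mu^t}[S-X_k+b_k\ge1-2\eps]$. On $(-\infty,b_k]$, the first three derivatives of $g_k$ are $\lesssim\eps^{-4}\pi_k$ in absolute value. Make the other coordinates admissible by Lemma~\ref{lem:grid}(ii), and put $\xi_k$ in position $k$. This shows that
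\[
\frac{v_k}{b_k^2+v_k}\,\pi_k\le W(1-3\eps)\le w,
\]
so $v_k\pi_k\le2\eps^{-4}w$ by~\eqref{eq:reduced}. Now~\eqref{eq:sig} gives $|\int\cD g_k\,d\Delta_k|\lesssim\rho\,\eps^{-8}w$. There are at most $K\eps^{-3}$ heavy indices, and together they contribute $\lesssim K\rho\,\eps^{-11}w$.

\smallskip\noindent\emph{Step 4: light indices.} Let $G,\beta,s,U$ be as in Lemma~\ref{lem:jump}. We compare all the $g_k$, $k\in G$, with the single function $g$. By~\eqref{eq:sig}, \eqref{eq:der} and~\eqref{eq:jump},
\[
\Big|\sum_{k\in G}\int\cD g\,d\Delta_k\Big|\lesssim\rho\,\eps^{-4}\,V_G\,W(1-3\eps-\beta)\lesssim\rho\,\eps^{-10}w .
\]
For $k\in G$, we have $g(x)=\E_{\mu^t}[g_k(x+X_k)]$, where $X_k\le\beta$ has mean in $[-2h,2h]$ and second moment at most $s$. A Taylor expansion of $g_k''$ and~\eqref{eq:der} give, for $x\le\beta$,
\[
|g''(x)-g_k''(x)|\lesssim M:=\eps^{-4}\left[h\,W(1-3\eps-\beta)+s\,W(1-3\eps-2\beta)\right].
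\]
Hence $|\cD(g-g_k)(x)|\lesssim Mx^2$ for $x\le\beta$. Since $V_G\le U$ and $s\le U/K$, it follows from~\eqref{eq:jump} that
\[
\sum_{k\in G}\Big|\int\cD(g-g_k)\,d\Delta_k\Big|\lesssim MV_G\lesssim\left(\rho\,\eps^{-10}+\eps^{-16}/K\right)w .
\]
There are at most $\eps^{-3}$ light groups. Altogether, the absolute value of~\eqref{eq:interp} is
\[
\lesssim\left(\rho\,\eps^{-13}+K\rho\,\eps^{-11}+\eps^{-19}/K\right)w\lesssim\eps^8w .
\]
Integrating over $t\in[0,1]$ ends the proof.
\end{proof}

\paragraph{Signature search and bisection.} A \emph{box} is a product of intervals of the form $[i\rho^3,(i+1)\rho^3]\subset[0,1]$ with $i$ an integer, one for each entry of the signature. Finding an element of $\cB$ whose signature lies in a given box is a linear program. Algorithm~\ref{algo:tail} keeps one such element per box and selects the best one. Algorithm~\ref{algo:conf} uses it as the oracle of a bisection, in place of the inner Chernoff minimization of~\cite{JZ}.

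\begin{algorithm}[!ht]
\caption{Signature search for the tail bound}\label{algo:tail}
\begin{algorithmic}
\Require $(b_k,v_k)_k$, $d>0$, $\eps$
\State Scale the data so that $d=1$ \Comment{the returned family is scaled back}
\If{$D(1/\eps)\ge1$}
\State \Return $p=1-\eps$ and the family of Lemma~\ref{lem:basic}(iii) for $x=1$, $A=1/\eps$
\EndIf
\State Reduce the data as in Lemma~\ref{lem:reduce}
\State $\mathcal L\gets\{$the rounding of the family $(\xi_k)_k$ of the reduced data$\}$
\For{each box}
\State If some $\nu\in\cB$ has its signature in the box, add one such $\nu$ to $\mathcal L$
\EndFor
\State $p\gets\max_{\nu\in\mathcal L}\Prob_\nu[S\ge1-11\eps]$
\State \Return $p$ and the family obtained from a maximizer by Lemma~\ref{lem:grid}(ii)
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Bisection for the confidence bound}\label{algo:conf}
\begin{algorithmic}
\Require $(b_k,v_k)_k$, $\tau$, $\delta$
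\State $\eps\gets1/\lceil\max\{1/\eps_0,\ 5000/\delta^3\}\rceil$,\quad $d^-\gets\delta\min\{b_1,v_1,1\}$,\quad $d^+\gets2\sum_kb_k$
\State $\hat X_1\gets$ the centered variable with values in $\{-v_1/d^-,\,d^-\}$,\quad $\hat X_k\gets0$ for $k\ge2$
\While{$d^+>(1+\eps)d^-$}
\State $d\gets(d^-+d^+)/2$,\quad $(p,X)\gets$ output of Algorithm~\ref{algo:tail} at $d$
\State \textbf{if} $p>\tau$ \textbf{then} $(d^-,\hat X)\gets(d,X)$ \textbf{else} $d^+\gets d$
\EndWhile
\State \Return $\hat d=d^+/(1-\delta/4)$ and $\hat X$
\end{algorithmic}
\end{algorithm}

\paragraph{Termination guarantees.} The first algorithm yields a concentration inequality, together with a family that almost attains it at a slightly lower threshold.

\begin{theorem}[Optimal tail bound]\label{thm:tail}
For any data and any $d>0$, Algorithm~\ref{algo:tail} returns, in $2^{(1/\eps)^{O(1)}}\ell^{O(1)}$ bit operations, a number $p$ and an admissible family $\hat X$ with finite supports such that
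\[
(1-3\eps)\,W(d)\ \le\ p\ \le\ \Prob\big[\hat S\ge(1-12\eps)d\,\big].
\]
\end{theorem}
\begin{proof}
Let $d=1$. The case $D(1/\eps)\ge1$ is immediate. In the other case, the right inequality is Lemma~\ref{lem:grid}(ii). For the left one, let $W'$ and $T'$ refer to the reduced data. We apply Proposition~\ref{prop:bentkus} with $u=1-10\eps$, then Lemma~\ref{lem:over} with $s^2=1/\eps$, and finally Lemma~\ref{lem:grid}(i) to the first element of $\mathcal L$:
\begin{equation}\label{eq:crude}
W'(1-9\eps)\le\eps^{-2}\,\E[(T'-u)_+^2]\le3\eps^{-6}\,\Prob[T'\ge1-10\eps]\le3\eps^{-6}p .
\end{equation}
Take any family admissible for the reduced data, and let $\mu$ be its rounding. The list $\mathcal L$ contains some $\nu$ whose signature lies in the same box as that of $\mu$. Let $c$ be the absolute constant of Proposition~\ref{prop:stable}. By~\eqref{eq:crude},
\[
\Prob[S\ge1]\le\E_\mu[f(S)]\le\E_\nu[f(S)]+c\,\eps^8\,W'(1-9\eps)\le(1+3c\,\eps^2)\,p .
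\]
We fix $\eps_0$ so that $3c\,\eps_0\le1$. Then $W'(1)\le(1+\eps)p$, and Lemma~\ref{lem:reduce} gives $p\ge(1-\eps)^3W(1)\ge(1-3\eps)W(1)$.

There are $2^{O(\eps^{-123})}$ boxes. Each linear program has size $(\ell/\eps)^{O(1)}$, so a solution of polynomial length is found in polynomial time when one exists. All the laws live on the same grid. The law of $S$ is therefore obtained exactly by $N$ convolutions of rational vectors with $(N/\eps)^{O(1)}$ entries, and all numbers involved have polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{algo:conf} maintains the two inequalities
\begin{equation}\label{eq:inv}
\Prob[\hat S\ge(1-12\eps)d^-]>\tau,\qquad(1-3\eps)\,W(d^+)\le\tau .
\end{equation}
They hold at the start, since $W(d^+)=0$ and $\Prob[\hat X_1=d^-]=v_1/(v_1+(d^-)^2)\ge1/(1+\delta^2)>1-\delta$. Theorem~\ref{thm:tail} shows that each iteration preserves them. The gap $d^+-d^-$ is halved at each iteration and $d^-$ never decreases, so there are $O(\ell+\log(1/\eps))$ iterations. This gives the running time.

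Suppose that $W(\hat d)>\tau$. Lemma~\ref{lem:decay}, applied with $\delta/4$, gives $W(d^+)\ge(1+\delta^3/1280)\tau$. This contradicts~\eqref{eq:inv}, because $(1-3\eps)(1+\delta^3/1280)>1$. Hence (i) holds. Finally,
\[
\frac{\hat d}{(1-12\eps)d^-}\le\frac{1+\eps}{(1-12\eps)(1-\delta/4)}\le1+\delta,
\]
and (ii) follows from~\eqref{eq:inv}.
\end{proof}

\paragraph{Dependence on the precision.} The exponents above are very large and we have not optimized them, so the algorithm is not meant to be run as written. The form of its running time, however, cannot be improved. The following result is proved in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm computes a number in $[d^*_\tau,(1+\delta)d^*_\tau]$ in time $(\ell/\delta)^{O(1)}$. Under the Exponential Time Hypothesis, none does so in time $2^{o(\delta^{-1/8})}\ell^{O(1)}$.
\end{theorem}

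\section{Application to Chance-Constrained Programming}\label{sec:ccp}

We consider the constraint of the knapsack problem studied in~\cite[Section 4.1]{JZ}. The random weights $\omega$ have mean $\overline\omega\in\R_+^N$, the capacity is $C>0$, and a decision $y\in\R_+^N\setminus\{0\}$ must satisfy
\begin{equation}\label{eq:ccp}
\Prob[\omega^Ty\ge C]\le\tau\qquad\text{whenever }\omega-\overline\omega\text{ is admissible}.
\end{equation}
Let $d^*_\tau(y)$, $d^{\rm B}_\tau(y)$, $d^{\rm C}_\tau(y)$ and $\hat d(y)$ be the confidence bounds for the data $(y_kb_k,\,y_k^2v_k)$, the indices with $y_k=0$ being removed.

\begin{prop}[Feasibility test]
Let $\delta,\tau$ be as in Theorem~\ref{thm:main}. If $\overline\omega^Ty+\hat d(y)\le C$, then $y$ satisfies~\eqref{eq:ccp}. Otherwise, Algorithm~\ref{algo:conf} provides admissible laws for which $\Prob[\omega^Ty\ge C/(1+\delta)]>\tau$.
\end{prop}
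\begin{proof}
The first case is Theorem~\ref{thm:main}(i). In the second case, $\overline\omega^Ty+\hat d(y)/(1+\delta)>C/(1+\delta)$, and we use Theorem~\ref{thm:main}(ii).
\end{proof}

To optimize over $y$, one usually wants a convex constraint. The convex approximation of~\cite{NS,JZ} uses the margin $d^{\rm C}_\tau(y)$, whose ratio to $d^*_\tau(y)$ is unbounded by Proposition~\ref{prop:gap}. The margin
\[
d^{\rm B}_\tau(y)=\inf_{u\in\R}\left\{u+\tau^{-1/2}\|(\xi^Ty-u)_+\|_2\right\}
\]
is also convex in $y$, as a partial minimum of a jointly convex function; it is one of the coherent risk measures of~\cite{Pinelis}. Thus $\overline\omega^Ty+d^{\rm B}_\tau(y)<C$ is a convex conservative approximation of~\eqref{eq:ccp}. The lemmas of Section~\ref{sec:theory} show that its loss is bounded.

\begin{prop}
For $0<\tau\le1/2$ and all $y$, we have $d^*_\tau(y)\le d^{\rm B}_\tau(y)\le10\,d^*_\tau(y)$.
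\end{prop}
\begin{proof}
After absorbing $y$ in the data and scaling, it suffices to show that $W(1)\le\tau$ implies $d^{\rm B}_\tau\le10$. Since $e^{-2/3}>1/2$, Lemma~\ref{lem:basic}(iii) forces $D(3/2)<1$. So the indices with $b_k<2v_k/3$ have $\sum b_k<1$, and the others have $\sum v_k<3/2$. Split the latter into $I_1$, where $b_k\le2$, and $I_2$, where $b_k>2$. Let $T^{(j)}=\sum_{k\in I_j}\xi_k$.

Lemma~\ref{lem:over} gives $\E[(T^{(1)}-1)_+^2]\le26\,\Prob[T^{(1)}\ge1]\le26\tau$. Next, take $X_k=2(\zeta_k-v_k/4)$ for $k\in I_2$, with $\zeta_k$ Bernoulli of parameter $v_k/4$, and $X_k=0$ elsewhere. This family is admissible. As $q=\sum_{k\in I_2}v_k/4\le3/8$, we have $S\ge1$ as soon as one $\zeta_k$ equals $1$. Hence $\tau\ge1-e^{-q}\ge4q/5$, that is, $\|T^{(2)}\|_2^2=4q\le5\tau$.

Finally, $(T-2)_+\le(T^{(1)}-1)_++|T^{(2)}|$, so the choice $u=2$ gives $d^{\rm B}_\tau\le2+\sqrt{26}+\sqrt5<10$.
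\end{proof}

\begin{remark}
If $|\omega_k-\overline\omega_k|\le b_k$, our confidence bound remains valid for $y$ of arbitrary signs, with the data $(|y_k|b_k,\,y_k^2v_k)$. We do not claim that it is optimal in this smaller class of laws.
\end{remark}

\section{Conclusion and perspectives}

For independent variables with heterogeneous upper bounds and variances, the smallest valid confidence bound can be approximated within any fixed ratio in polynomial time, with a certificate of tightness. Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial scheme.

Three questions remain open. Our hard instances have an exponentially small $\tau$, and the problem may be easier when $\tau$ is fixed. Theorem~\ref{thm:tail} moves the threshold slightly, and we do not know whether $W(d)$ can be approximated without doing so. Finally, it would be useful to turn the signature search into a practical method and to combine it with the optimization over $y$.

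\appendix
\section{Proofs}

\subsection{Comparison with earlier bounds (Proposition~\ref{prop:gap})}\label{app:gap}

Fix $x\in(0,1)$. Here $\xi_1\in\{-\sqrt\tau,1\}$ and $\xi_2\in\{-\tau^2,1/\tau\}$, with $\Prob[\xi_1=1]\ge\sqrt\tau/2$ and $\Prob[\xi_2=1/\tau]=\tau^3/(1+\tau^3)$.

\paragraph{The optimal bound.} The family $(\xi_1,0)$ shows that $W(1)>\tau$ for small $\tau$. If $S\ge1+2x$, then either $X_2\ge1+x$, or both $X_1>x$ and $X_2\ge2x$. So, for small $\tau$,
\[
W(1+2x)\le\frac{\tau}{(1+x)^2}+\frac{\tau^{3/2}}{4x^4}\le\tau .
\]
As $x$ is arbitrary, $d^*_\tau\to1$.

\paragraph{Bentkus' bound.} Let $F(u)=u+\tau^{-1/2}\|(T-u)_+\|_2$. For $u\ge2$, we have $F(u)\ge2$. For $1-x\le u\le2$, the event $\{\xi_2=1/\tau\}$ gives
\[
\|(T-u)_+\|_2^2\ge\frac{\tau^3}{1+\tau^3}\left(\frac1\tau-3\right)^2=(1-o(1))\,\tau,
\]
so $F(u)\ge2-x-o(1)$. For $u\le1-x$, the event $\{\xi_1=1\}$ gives $F(u)\ge u+(2\sqrt\tau)^{-1/2}(1-\tau^2-u)$, which tends to infinity uniformly in $u$. Hence $\liminf d^{\rm B}_\tau\ge2-x$.

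\paragraph{The Chernoff bound.} For $t\le1$, the inequality $\E[e^{tT}]\ge1$ gives $t^{-1}\ln(\E[e^{tT}]/\tau)\ge\ln(1/\tau)$. For $t\ge1$, the event $\{\xi_2=1/\tau\}$ gives the lower bound $1/\tau-1-\ln(2/\tau^2)$. Both tend to infinity. \qed

\subsection{Hardness (Theorem~\ref{thm:hard})}\label{app:hard}

Consider a graph with vertices $1,\dots,n$, edge set $E$ and independence number $\iota$, and an integer $1\le r\le n$. Deciding whether $\iota\ge r$ is NP-hard. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(n)}$~\cite{IPZ}. We may assume that $n$ is large, and all the estimates below are uniform in the graph.

\paragraph{The instance.} Let $\Lambda=n^6$, $d=\Lambda-\frac12$, $\eta=n^{-2}$ and $z=2^{-n^3}$. Each variable $k$ has an integer exponent $a_k$, an upper bound $b_k\le a_k$, a weight $c_k$, and the variance bound
\[
v_k=c_k\,b_k^2\,z^{a_k}.
\]
Each vertex $i$ gives a variable with $a_i=b_i=n^4+2ni^2+i$ and $c_i=1$. The other variables are called \emph{selectors}. A selector $s$ is attached to a set $I_s$ of vertices, and its exponent is $a_s=\Lambda-\sum_{i\in I_s}a_i$. There are three types:
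\begin{center}
\begin{tabular}{c|l|c|c}
type & $I_s$ & $b_s$ & $c_s$\\\hline
1 & $\{i\}$, for each vertex $i$ & $a_s$ & $3a_i$\\
2 & $\{i\}$, for each vertex $i$ & $a_s-\frac12$ & $2$\\
3 & $\{i,j\}$, for each edge $\{i,j\}$ & $a_s$ & $1$
\end{tabular}
\end{center}
The instance has $N\le n^2$ variables and length $n^{O(1)}$.

The sets of variables whose exponents add up to $\Lambda$ are exactly the sets $J_s=I_s\cup\{s\}$. Indeed, all the vertices together give less than $\Lambda$, and two selectors give more, so such a set contains exactly one selector $s$. Since $n^4<a_i\le n^4+3n^3$, it contains $|I_s|$ vertices. These are determined by the sum of their exponents: the $a_i$ are distinct, and for $i\ne j$ the number $a_i+a_j$ determines $i+j<2n$ and $i^2+j^2$.

\paragraph{An auxiliary function.} For $x\in\prod_k[0,b_k]$, let
\[
\Psi(x)=\sum_{s\,:\ \sum_{k\in J_s}x_k\ge d-3\eta}\ c_s\prod_{k\in J_s}\frac{b_k^2}{x_k^2},
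\qquad\Psi_0=3\sum_{i=1}^na_i+2n+|E| .
\]
We claim that
\begin{equation}\label{eq:psi}
\Psi(x)\le\Psi_0+\iota+o(1).
\end{equation}
Put $y_k=b_k-x_k$ and $P=\{i\text{ vertex}:y_i>1/3\}$. The term of a selector $s$ is present only if $\sum_{k\in J_s}y_k\le\frac12+3\eta$ for types 1 and 3, and only if $\sum_{k\in J_s}y_k\le3\eta$ for type 2.

For a vertex $i$, the term of type 1 is therefore at most $3a_i+6\min\{y_i,\frac12\}+O(n^{-2})$, and the term of type 2 is at most $2\cdot\one_{y_i\le3\eta}+O(n^{-2})$. Their sum is at most $3a_i+2+\one_{i\in P}+O(n^{-2})$. The term of an edge is at most $1+O(n^{-4})$, and it is absent if both ends lie in $P$. If $m$ edges lie inside $P$, we get $\Psi(x)\le\Psi_0+|P|-m+o(1)$. Deleting one end of each of these edges from $P$ leaves an independent set, so $|P|-m\le\iota$. This proves~\eqref{eq:psi}.

\paragraph{Upper bound on $W$.} Take an admissible family with laws $\mu_k$, and let $H=\{k:X_k>\eta/N\}$. If $S\ge d-2\eta$, then $\sum_{k\in H}X_k\ge d-3\eta>\Lambda-1$, and so $\sum_{k\in H}a_k\ge\Lambda$. By Chebyshev's inequality and a union bound over the values of $H$,
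\[
\Prob\Big[\sum_{k\in H}a_k\ge\Lambda+1\Big]\le z^{\Lambda+1}\prod_k\left(1+c_kb_k^2N^2/\eta^2\right)\le z^{\Lambda+1}n^{O(n^2)}=o(z^\Lambda).
\]
In the remaining case, $H=J_s$ for some selector $s$. Let $\kappa_k$ be the probability law on $[0,b_k]$ that equals $x^2\,d\mu_k/v_k$ on $(0,b_k]$ and has its remaining mass at $0$. Then
\[
\sum_s\Prob\Big[H=J_s,\ \sum_{k\in J_s}X_k\ge d-3\eta\Big]\le z^\Lambda\int\Psi\,d(\kappa_1\otimes\dots\otimes\kappa_N).
\]
With~\eqref{eq:psi}, this yields
\begin{equation}\label{eq:hardup}
W(d-2\eta)\le z^\Lambda\left(\Psi_0+\iota+o(1)\right).
\end{equation}

\paragraph{Lower bound on $W$.} Let $x_i=b_i-\frac12$ for the vertices of a maximum independent set, and $x_k=b_k$ for all the other variables. All the terms of types 1 and 3 are present in $\Psi(x)$. Each vertex of the independent set loses its term of type 2, but its term of type 1 is at least $3a_i+3$. Hence $\Psi(x)\ge\Psi_0+\iota$. Moreover, every term present has $\sum_{k\in J_s}x_k\ge d$.

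Let $X_k$ be centered with values in $\{-v_k/x_k,\,x_k\}$. The event that exactly the variables of $J_s$ take their upper value has probability
\[
\prod_{k\in J_s}\frac{v_k}{x_k^2}\ \prod_{k=1}^N\Big(1+\frac{v_k}{x_k^2}\Big)^{-1}.
\]
These events are disjoint. Since $\sum_kv_k\le n^{O(1)}z$, the last product is at least $1-n^{O(1)}z$, and the negative values add up to at least $-\eta$. As $\Psi_0=O(n^5)$, summing over the terms present gives
\begin{equation}\label{eq:hardlow}
W(d-\eta)\ge z^\Lambda\left(\Psi_0+\iota-o(1)\right).
\end{equation}

\paragraph{Conclusion.} Let $\tau=z^\Lambda(\Psi_0+r-\frac12)$, which is less than $1/2$. If $\iota\ge r$, then $d^*_\tau\ge d-\eta$ by~\eqref{eq:hardlow}. If $\iota<r$, then $d^*_\tau\le d-2\eta$ by~\eqref{eq:hardup}. Since $(1+n^{-8})(d-2\eta)<d-\eta$, an approximation of $d^*_\tau$ with $\delta=n^{-8}$ decides whether $\iota\ge r$. Both statements of the theorem follow. \qed

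\end{document}
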